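\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}

\newcommand{\RL}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\BBE}{\mathbb E}
\newcommand{\BBP}{\mathbb P}
\newcommand{\clM}{\mathcal M}
\newcommand{\qed}{\hfill$\Box$\par\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Optimal moment-based constants in finite-sample expansions\\
for asymmetric binary hypothesis testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Binary hypothesis testing from i.i.d.\ observations is considered, with one error probability required to decay at a fixed exponential rate. Known finite-sample bounds determine the other error probability up to constant factors, which depend on moments of the tilted log-likelihood ratio. The limits of such bounds at large sample sizes are identified. First, the best upper and lower constants that depend only on the tilt $\alpha$, the variance and the third absolute moment are found in closed form. A single pair of Bernoulli distributions is extremal for both. Second, higher moments are shown to close the remaining gap very slowly in general. Under Cram\'er's condition, $m$ moments determine the optimal error probability, for all large sample sizes, to within a factor $1+(\pi^4\alpha/2+o(1))/(\log m)^2$, and the constant $\pi^4/2$ cannot be reduced. The order $(\log m)^{-2}$ is exact whenever the log-likelihood ratio has a density with regular exponential tails.
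\end{abstract}

\section{Introduction}

\subsection{Binary hypothesis testing}

Let $P\neq Q$ be mutually absolutely continuous probability measures, and write $L=\log\frac{dP}{dQ}$; logarithms are natural. We assume throughout that $|L|^3$ is integrable under both $P$ and $Q$, and the word {\em pair} always refers to such a $(P,Q)$.

A possibly randomised test based on $n$ independent and identically distributed (i.i.d.) observations can err in two ways. It selects $P$ when $Q$ is true with probability $e_{1,n}$, and it selects $Q$ when $P$ is true with probability $e_{2,n}$. For $0<\delta<D(Q\|P)$, let $E^*_{1,n}(\delta)$ be the minimum of $e_{1,n}$ subject to $e_{2,n}\leq e^{-n\delta}$.

Define,
$$Z(z)=\int e^{zL}\,dQ,\quad 0\leq{\rm Re}\,z\leq1,
\qquad\mbox{and}\qquad dQ_\alpha=\frac{e^{\alpha L}}{Z(\alpha)}\,dQ.$$
Exactly one $\alpha\in(0,1)$ satisfies $D(Q_\alpha\|P)=\delta$; see~\cite{LK}. We fix this $\alpha$, and put $\beta=1-\alpha$ and $D(\delta)=D(Q_\alpha\|Q)$. Let $\mu$ be the mean of $L$ under $Q_\alpha$, let $X$ have the law of $L-\mu$ under $Q_\alpha$, and write,
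$$\sigma^2=\BBE X^2,\qquad \rho=\BBE|X|^3,\qquad f(u)=\BBE e^{iuX}.$$

\subsection{Background}

Hoeffding~\cite{hoeffding} identified $D(\delta)$ as the exponent of $E^*_{1,n}(\delta)$. The next term goes back to Csisz\'ar and Longo~\cite{CL}: the remainder,
$$\Delta_n:=\log E^*_{1,n}(\delta)+nD(\delta)+\frac{1}{2\beta}\log n,$$
stays bounded. For a fixed pair, its behaviour follows from classical large deviations expansions~\cite{BR,dobrushin,vazquez}. It converges when $L$ is non-lattice, and it oscillates when $L$ is lattice.

Finite-sample bounds are of a different nature. They assert that,
\begin{equation}
C'\leq\Delta_n\leq C,\qquad\mbox{for all }n\geq N_0,
\label{eq:form}
\end{equation}
where $C,C'$ and $N_0$ are computed from a few moments of $X$. Following work of Altu\u{g} and Wagner~\cite{AW}, such bounds were obtained by Nakibo\u{g}lu~\cite[Lemma~3.4]{nak} and by Lungu and Kontoyiannis~\cite[Theorems~3.1 and~3.2]{LK}. For example, the converse in~\cite{nak} and the achievability proof in~\cite{LK} give, respectively,
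\begin{align}
C'&=-2\alpha\sqrt{2\pi e}\,\Big(0.56\,\frac{\rho}{\sigma^2}+\sigma\Big),
\label{eq:oldlow}\\
C&=\log\Big(\frac{1}{\alpha\sigma\sqrt{2\pi}}+\frac{\rho}{\sigma^3}\Big)
+\frac\alpha\beta\log\Big(\frac{1}{\beta\sigma\sqrt{2\pi}}+\frac{\rho}{\sigma^3}\Big).
\label{eq:oldup}
\end{align}
We ask how close together $C$ and $C'$ can be brought, first using the same moments, and then using more of them.

\subsection{Limits of finite-$n$ approximation}

For $h>0$, define,
\begin{align*}
C_+(h)&=\frac1\beta\log\frac{\alpha^\alpha\beta^\beta\, h\,[\coth(\alpha h/2)+\coth(\beta h/2)]}{2\sigma\sqrt{2\pi}},\\
C_-(h)&=\frac1\beta\log\frac{h}{2\sigma\sqrt{2\pi}\,[\sinh(\alpha h/2)]^\beta[\sinh(\beta h/2)]^\alpha},
\end{align*}
and let,
\begin{equation}
h^*=\frac{\rho+\sqrt{\rho^2+8\sigma^6}}{2\sigma^2},
\qquad\mbox{so that}\qquad \rho=\sigma^2h^*-\frac{2\sigma^4}{h^*}.
\label{eq:hstar}
\end{equation}
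In Section~\ref{s:main} we show that $C_\pm(h^*)$ are the optimal constants among those that depend only on $(\alpha,\sigma,\rho)$. By Theorem~\ref{thm:bounds}, any $C>C_+(h^*)$ and $C'<C_-(h^*)$ are valid in~(\ref{eq:form}), with an explicit $N_0$ that uses no further information about the pair. By Theorem~\ref{thm:opt}, for each $(\alpha,\sigma,\rho)$, one Bernoulli pair rules out every $C<C_+(h^*)$ and every $C'>C_-(h^*)$.

Table~\ref{tab} compares the constants for the example used in~\cite{LK}. The comparison concerns the constants only. Our $N_0$ is not optimised and is much larger than the earlier thresholds; in particular,~(\ref{eq:oldup}) is valid for all $n\geq1$.

\begin{table}[ht!]
\centering
\begin{tabular}{|c||c|c|c|c|}
\hline
$\alpha$ & $C'$ in~(\ref{eq:oldlow}) & $C_-(h^*)$ & $C_+(h^*)$ & $C$ in~(\ref{eq:oldup})\\
\hline
0.25 & $-2.43$ & {\bf 0.70} & {\bf 0.77} & 1.46\\
0.50 & $-4.85$ & {\bf 0.10} & {\bf 0.24} & 1.50\\
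0.75 & $-7.27$ & {\bf 1.84} & {\bf 2.05} & 3.95\\
\hline
\end{tabular}
\caption{Earlier and optimal constants for $P={\rm Bern}(0.6)$ and $Q={\rm Bern}(0.25)$.}
\label{tab}
\end{table}

Now suppose that $m\geq4$ moments may be used. Let $\clM_m$ be the class of all pairs $(\tilde P,\tilde Q)$ with $\tilde Z^{(j)}(\alpha)=Z^{(j)}(\alpha)$ for $0\leq j\leq m$. At the given $\delta$, these are the pairs that have the same $\alpha$, the same $D(\delta)$, and the same first $m$ moments of $X$ as $(P,Q)$. The shortest interval for $\log E^*_{1,n}(\delta)$ that can be deduced from this information has length,
$$\Gamma_{m,n}:=\sup_{\clM_m}\Delta_n-\inf_{\clM_m}\Delta_n.$$
This applies to bounds of any form, with any dependence on $n$. Write,
$$\underline\Gamma_m=\liminf_{n\to\infty}\Gamma_{m,n},\qquad
\overline\Gamma_m=\limsup_{n\to\infty}\Gamma_{m,n}.$$

In Section~\ref{s:moments} we show that, under Cram\'er's condition $\limsup_{u\to\infty}|f(u)|<1$,
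\begin{equation}
\overline\Gamma_m\leq\frac{\pi^4\alpha/2+o(1)}{(\log m)^2},\qquad\mbox{as }m\to\infty,
\label{eq:rate}
\end{equation}
and we construct a pair that attains this bound along a subsequence. We also prove a lower bound of order $(\log m)^{-2}$ whenever $L$ has a density with regular exponential tails, as defined in Section~\ref{s:prelim}. This includes the problem of deciding which of two exponential lifetimes has the larger rate. For the densities,
\begin{equation}
p(x)=c\,\frac{\min\{1,e^x\}}{(1+|x|)^5},\qquad q(x)=p(-x),\qquad x\in\RL,
\label{eq:example}
\end{equation}
both $\underline\Gamma_m$ and $\overline\Gamma_m$ are asymptotic to $\pi^4\alpha/[8(\log m)^2]$. Hence, to determine $E^*_{1,n}(\delta)$ for this pair to within a factor $1+\eta$ for all large $n$, the number of moments required is,
$$\exp\Big\{(\pi^2+o(1))\sqrt{\alpha/(8\eta)}\Big\},\qquad\mbox{as }\eta\to0.$$

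The lower bounds persist if $m$ R\'enyi divergences of arbitrary orders in $(0,1)$ are supplied as well. They do not apply to bounds that use the characteristic function itself, or that optimise over a continuum of orders; see~\cite{BVE} for recent bounds based on R\'enyi divergences.

Some related work in probability and analysis should be mentioned. The corresponding question for the Berry-Esseen constant was studied by Esseen~\cite{esseen}, and two-point laws are extremal there too; see also~\cite{MS}. The use of band-limited majorants and minorants is due to Beurling and Selberg, and our construction of them follows Graham and Vaaler~\cite{GV} and Holt and Vaaler~\cite{HV}. Matching moments by a positive measure on a lattice is a quadrature problem. For the uniform law on an interval, the span required is of order $m^{-2}$~\cite{wilson,huybrechs}. For the laws considered here, a span of order $1/\log m$ suffices, and this is the source of the slow rate.

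\section{Preliminaries}
\label{s:prelim}

Let $S_n$ be the sum of $n$ independent copies of $X$, and put,
$$s=\sigma\sqrt n,\qquad t_n=\frac1\beta\log(s\sqrt{2\pi}),\qquad g(x)=\min\{e^{-\alpha x},e^{\beta x}\}.$$
The densities of $P^n$ and $Q^n$ with respect to $Q_\alpha^n$ are $e^{-n\delta+\beta S_n}$ and $e^{-nD(\delta)-\alpha S_n}$. For every test and every $y>0$ we have $e_{1,n}+ye_{2,n}\geq\int\min\{dQ^n,y\,dP^n\}$, and the optimal Neyman-Pearson test gives equality for some $y$. Writing $y=e^{n\delta-nD(\delta)-t}$ yields the standard variational formula (cf.~\cite{EF}),
$$e^{nD(\delta)}E^*_{1,n}(\delta)=\sup_{t\in\RL}\big\{e^{-\alpha t}\,\BBE g(S_n-t)-e^{-t}\big\}.$$
After shifting $t$ by $t_n$, this becomes,
\begin{equation}
\Delta_n=V[Y_n],\qquad Y_n(t):=s\sqrt{2\pi}\;\BBE g(S_n-t_n-t),
\label{eq:var}
\end{equation}
where $V$ is the monotone functional,
$$V[Y]:=\log\sup_{t\in\RL}\big\{e^{-\alpha t}Y(t)-e^{-t}\big\}-\frac1\beta\log(\sigma\sqrt{2\pi}).$$
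For a constant function $G>0$, the supremum is attained at $t=-\beta^{-1}\log(\alpha G)$, and,
\begin{equation}
V[G]=\frac1\beta\log\frac{\alpha^\alpha\beta^\beta G}{\sigma\sqrt{2\pi}}.
\label{eq:const}
\end{equation}

Next, consider the $h$-periodic function $G_h(x)=h\sum_{j\in\ZZ}g(x+jh)$. On $[0,h]$,
\begin{equation}
G_h(x)=A_1e^{-\alpha x}+A_2e^{\beta x},\qquad
A_1=\frac{h}{1-e^{-\alpha h}},\quad A_2=\frac{h}{e^{\beta h}-1}.
\label{eq:Gh}
\end{equation}
This is strictly convex, with equal values at the endpoints. Its maximum and its (interior) minimum are therefore,
$$G_+=A_1+A_2,\qquad G_-=\frac{A_1^\beta A_2^\alpha}{\alpha^\alpha\beta^\beta}.$$
By~(\ref{eq:const}), $C_\pm(h)=V[G_\pm]$. We can also write,
\begin{equation}
\begin{split}
\alpha\beta G_+&=\beta\,\frac{\alpha h}{2}\coth\frac{\alpha h}2+\alpha\,\frac{\beta h}2\coth\frac{\beta h}2,\\
\alpha\beta G_-&=\Big(\frac{\alpha h/2}{\sinh(\alpha h/2)}\Big)^{\beta}\Big(\frac{\beta h/2}{\sinh(\beta h/2)}\Big)^{\alpha}\in[e^{-\alpha\beta h},1],
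\end{split}
\label{eq:Gpm}
\end{equation}
and a Taylor expansion gives,
\begin{equation}
W(h):=C_+(h)-C_-(h)=\frac{\alpha h^2}{8}+O(h^4),\qquad\mbox{as }h\to0.
\label{eq:W}
\end{equation}

The next four results are proved in the Appendix. Given $h>0$, we always write,
$$T=\frac{2\pi}h,\qquad \Lambda=\Lambda(h)=(1+h)\Big(h+\frac1{\alpha\beta}\Big).$$

\begin{lemma}[One-sided approximation]
\label{lem:BS}
For each $h>0$ there are functions $F_-\leq g\leq F_+$ of the form,
$$F_\pm(x)=\frac1{2\pi}\int_{-T}^T\varphi_\pm(u)e^{iux}\,du,$$
where $\varphi_\pm(0)=G_\pm$, $\varphi_\pm(T)=\varphi_\pm(-T)=0$, and $\varphi_\pm$ is Lipschitz with constant $\Lambda G_\pm$.
\end{lemma}

Consequently, $\Delta_n$ can be controlled using only the frequencies below $T$. When $X$ is lattice with span $h$, nothing is lost by doing so.

\begin{proposition}[Band-limited bounds]
\label{prop:gap}
Suppose that, for some $h>0$ and $0<\kappa\leq1/4$,
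\begin{equation}
|f(u)|\leq\exp\big\{-\kappa\sigma^2\min(u,T-u)^2\big\},\qquad0\leq u\leq T.
\label{eq:gap}
\end{equation}
\begin{itemize}
\item[$(i)$] If $\epsilon:=\big(\frac{2\Lambda}{\kappa}+\frac{\rho}{\kappa^2\sigma^2}\big)\frac1{\sigma\sqrt n}\leq\frac14$, then,
$$C_-(h)-3\epsilon/\beta\leq\Delta_n\leq C_+(h)+\epsilon/\beta.$$
\item[$(ii)$] Put $\theta_+=-\beta^{-1}\log(\alpha G_+)$ and $\theta_-=-\beta^{-1}\log A_2$. Let $n\to\infty$ along any sequence. The pair may depend on $n$, provided that $\alpha,\sigma,h,\kappa$ are fixed and $\rho$ is bounded. If $S_n-t_n$ takes values in $\theta_n+h\ZZ$ and $\theta_n\to\theta_\pm$, then $\Delta_n\to C_\pm(h)$.
\end{itemize}
\end{proposition}

Von Mises~\cite{mises} bounded the span of a lattice law by $2\rho/\sigma^2$, and Prawitz~\cite{prawitz} gave bounds on $|f|$ up to the frequency $2\pi/(\rho/\sigma^2+\sigma)$. We need a quantitative bound that reaches the exact threshold $2\pi/h^*$.

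\begin{lemma}[Characteristic function bound]
\label{lem:cf}
With $T=2\pi/h^*$,
$$|f(u)|\leq1-\frac{\sigma^2u^2}{8}\Big(1-\frac uT\Big)^2,\qquad 0\leq u\leq T.$$
In particular,~{\em(\ref{eq:gap})} holds with $h=h^*$ and $\kappa=1/32$.
\end{lemma}

Our examples are described by a measure $\omega$ on $\RL$ such that $L$ has law $e^{x/2}\omega(dx)$ under $P$ and $e^{-x/2}\omega(dx)$ under $Q$. Conversely, if these are two distinct probability measures with finite third moments, then they form a pair with $L(x)=x$. The Laplace transform of $\omega$ is,
$$\int e^{\zeta x}\omega(dx)=Z(\zeta+1/2).$$

For $\lambda\geq1/2$, call a function $w>0$ {\em $\lambda$-regular} if $w(x)dx$ defines a pair in this way, $\log w$ is Lipschitz, and for every $\lambda'>\lambda$ there is a constant $c_{\lambda'}$ with,
$$w(x+y)\leq c_{\lambda'}\,e^{\lambda'|y|}w(x),\qquad x,y\in\RL.$$
A pair is $\lambda$-regular if its $\omega$ has such a density. The pair~(\ref{eq:example}) is $\frac12$-regular, with $w(x)=ce^{-|x|/2}(1+|x|)^{-5}$. For exponential laws with rates $1$ and $r>1$, the pair,
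$$P={\rm Exp}(1)\times{\rm Exp}(r),\qquad Q={\rm Exp}(r)\times{\rm Exp}(1),$$
has $w(x)\propto e^{-\lambda|x|}$ with $\lambda=\frac{r+1}{2(r-1)}$, so it is $\lambda$-regular.

\begin{lemma}[Relative error of a convolution]
\label{lem:conv}
Let $w$ be $\lambda$-regular and let $\lambda_1>\lambda$. Let $\nu$ be a signed measure with $\int e^{\lambda_1|y|}\,d|\nu|<\infty$ and Laplace transform $N$. Then,
$$|(w*\nu)(x)|\leq c\,\|N\|\,w(x),\qquad\mbox{where}\quad
\|N\|^2:=\sum_\pm\int\frac{|N(\pm\lambda_1+iu)|^2}{1+u^2}\,du.$$
The constant $c$ depends only on $\lambda$, $\lambda_1$ and the regularity constants of $w$.
\end{lemma}

\section{Optimal finite-sample bounds}
\label{s:main}

\begin{theorem}[Finite-sample bounds]
\label{thm:bounds}
For any pair $(P,Q)$ and any $0<\delta<D(Q\|P)$, let $h^*$ be as in~{\em(\ref{eq:hstar})}, and let,
$$\epsilon_n=\frac{200\,(1+h^*)}{\sigma\sqrt n}\Big(h^*+\frac1{\alpha\beta}\Big).$$
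Then, for all $n$ such that $\epsilon_n\leq1/4$,
$$C_-(h^*)-\frac{3\epsilon_n}\beta\;\leq\;
\log E^*_{1,n}(\delta)+nD(\delta)+\frac{\log n}{2\beta}
\;\leq\; C_+(h^*)+\frac{\epsilon_n}\beta.$$
\end{theorem}

\noindent{\sc Proof. }
By Lemma~\ref{lem:cf}, Proposition~\ref{prop:gap}$(i)$ applies with $h=h^*$ and $\kappa=1/32$. We have $\rho/\sigma^2\leq h^*$ and $\Lambda\geq(1+h^*)(4+h^*)\geq9h^*$. Hence $\epsilon\leq(64+1024/9)\Lambda/s\leq\epsilon_n$.
\qed

\begin{theorem}[Optimality]
\label{thm:opt}
For any pair on a binary alphabet and any $0<\delta<D(Q\|P)$,
$$\liminf_{n\to\infty}\Delta_n=C_-(h^*)\qquad\mbox{and}\qquad\limsup_{n\to\infty}\Delta_n=C_+(h^*).$$
Moreover, every triple $\alpha\in(0,1)$, $\sigma>0$, $\rho\geq\sigma^3$ arises from some such pair and some $\delta$.
\end{theorem}

\noindent{\sc Proof. }
If $X$ takes the two values $-a<0<b$, then $\sigma^2=ab$ and,
$$\rho=\frac{ab(a^2+b^2)}{a+b}=\sigma^2(a+b)-\frac{2\sigma^4}{a+b},$$
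so $h^*=a+b$. Thus $S_n-t_n\in nb-t_n+h^*\ZZ$.

Given $\eta>0$, choose an integer $k\geq1$ such that $kb\equiv\eta'$ modulo $h^*$, with $|\eta'|<\eta$. The sequence $j\eta'-t_{jk}$, $j\geq1$, tends to $+\infty$ or to $-\infty$, and its increments are eventually smaller than $2\eta$ in absolute value. Since $\eta$ is arbitrary, every residue modulo $h^*$ is a limit point of $nb-t_n$. By Lemma~\ref{lem:cf} and Proposition~\ref{prop:gap}$(ii)$, both $C_\pm(h^*)$ are limit points of $\Delta_n$. By Theorem~\ref{thm:bounds}, they are the extreme ones.

For the last claim, $\rho\geq\sigma^3$ implies $h^*\geq2\sigma$, so there are $a,b>0$ with $a+b=h^*$ and $ab=\sigma^2$. Let $\nu$ be the centred law on $\{-a,b\}$. Take $P\propto e^{\beta x}\nu$, $Q\propto e^{-\alpha x}\nu$ and $\delta=D(\nu\|P)$. Then $Q_\alpha=\nu$ and $L(x)-\mu=x$, so $X\sim\nu$.
\qed

\section{Bounds based on higher moments}
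\label{s:moments}

We begin with what $m$ moments can achieve.

\begin{theorem}[Achievable accuracy]
\label{thm:upper}
If $\limsup_{u\to\infty}|f(u)|<1$, then,
$$\limsup_{m\to\infty}\,(\log m)^2\,\overline\Gamma_m\leq\frac{\pi^4\alpha}2.$$
\end{theorem}

\noindent{\sc Proof. }
Let tildes refer to an arbitrary member of $\clM_m$. We have $\tilde\rho\leq\bar\rho:=(\BBE X^4)^{3/4}$. Taylor's theorem gives $|\tilde f(u)|\leq1-\sigma^2u^2/3$ for $|u|\leq u_0:=\sigma^2/\bar\rho$. So, if $|\tilde f|$ is bounded away from $1$ on $[u_0,T]$ uniformly over $\clM_m$, then~(\ref{eq:gap}) holds on $\clM_m$ with a common $\kappa$. By Proposition~\ref{prop:gap}$(i)$,
\begin{equation}
\sup_{\clM_m}\,\max_{u_0\leq u\leq T}|\tilde f(u)|<1
\qquad\Longrightarrow\qquad\overline\Gamma_m\leq W(2\pi/T).
\label{eq:crit}
\end{equation}

The function $Z-\tilde Z$ is analytic and bounded by $2$ in the strip $0<{\rm Re}\,z<1$, and it has a zero of order at least $m+1$ at $\alpha$. The map $b(z)=\sin\frac{\pi(z-\alpha)}2/\sin\frac{\pi(z+\alpha)}2$ sends this strip conformally onto the unit disc, and,
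$$|b(\alpha+iu)|^2=\frac{\sinh^2(\pi u/2)}{\sinh^2(\pi u/2)+\sin^2(\pi\alpha)}\leq1-\sin^2(\pi\alpha)\,e^{-\pi|u|}.$$
By the Schwarz lemma, $|Z-\tilde Z|\leq2|b|^{m+1}$. Also, $f(u)=e^{-iu\mu}Z(\alpha+iu)/Z(\alpha)$. So, for fixed $\eta\in(0,1)$,
\begin{equation}
|f(u)-\tilde f(u)|\leq\frac2{Z(\alpha)}\exp\Big\{-\frac{\sin^2(\pi\alpha)}2\,m^\eta\Big\},
\qquad|u|\leq U:=\frac{1-\eta}\pi\log m.
\label{eq:close}
\end{equation}
Cram\'er's condition implies that $\sup_{u\geq u_0}|f(u)|<1$. Therefore~(\ref{eq:crit}) applies with $T=U$ for all large $m$. The result follows from~(\ref{eq:W}) on letting $\eta\to0$.
\qed

For the converse we need lattice pairs in $\clM_m$ with a large span. A {\em list} of length $M$ is a sequence $\zeta_1,\ldots,\zeta_M\in[-\frac12,\frac12]$, with repetitions allowed, in which each of $\pm\frac12$ occurs exactly once. Two measures {\em agree} on a list if the difference of their Laplace transforms vanishes on it, counting multiplicities. Agreement at $\pm\frac12$ preserves the total masses of $P$ and $Q$. The class $\clM_m$ corresponds to the list ${\cal L}_m$ that consists of $\pm\frac12$ and $m+1$ copies of $\alpha-\frac12$. Below, ${\bf d}_x$ denotes the unit mass at $x$.

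\begin{lemma}[Shifting a lattice]
\label{lem:shift}
Suppose a list contains ${\cal L}_m$, $m\geq4$. Suppose also that $\omega$ agrees on this list with a measure $\tilde\omega$ that defines a pair and has support exactly $h\ZZ$. Then $\underline\Gamma_m\geq W(h)$, even if $\clM_m$ is restricted to the pairs that agree with $\omega$ on the whole list.
\end{lemma}

\noindent{\sc Proof. }
Agreement prescribes the integrals of $M$ functions of the form $x^je^{\zeta x}$. By Rolle's theorem, a nontrivial real linear combination of them has at most $M-1$ real zeros. So their values at any $M$ distinct points form an invertible matrix.

Translate $\tilde\omega$ by $x_0$. The $M$ integrals change continuously in $x_0$, and they can be restored by changing $M$ fixed atoms by amounts that tend to zero with $x_0$. For all small $x_0$, this produces a pair that agrees with $\omega$ and has $L\in x_0+h\ZZ$.

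These pairs share $\alpha,\mu,\sigma$ and $\BBE X^4$. Two adjacent atoms of their tilted laws have mass at least some $c>0$, so $1-|\tilde f(u)|^2\geq2c^2(1-\cos hu)$. Hence~(\ref{eq:gap}) holds with a common $\kappa$. For each large $n$, we can choose $x_0\in[0,h/n]$ so that $n(x_0-\mu)-t_n$ is congruent modulo $h$ to either of $\theta_\pm$. Proposition~\ref{prop:gap}$(ii)$ completes the proof.
\qed

Sampling $w$ on a lattice preserves its moments only approximately. We make the agreement exact by filtering $w$ first. The filter changes $w$ by a small relative amount, so the weights remain positive.

\begin{proposition}[Exact matching]
\label{prop:match}
Let $w$ be $\lambda$-regular, $\bar\lambda>\lambda$ and $0<\eta<1$.
\begin{itemize}
\item[$(i)$] For all large $M$, every list of length $M$, and every $0<h\leq\pi^2/(2\bar\lambda\log M)$, there is a $\lambda$-regular $v_h$ with $|v_h/w-1|\leq\eta$ such that,
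$$\omega_h:=h\sum_{j\in\ZZ}v_h(jh)\,{\bf d}_{jh}$$
defines a pair and agrees with $w$ on the list.
\item[$(ii)$] Fix a list as in $(i)$. For all large $M'$, every second list of length $M'$, and $h=\pi^2/(\bar\lambda\log M')$, there is a $\lambda$-regular $w^\sharp$ with $|w^\sharp/v_h-1|\leq\eta$ that agrees with $\omega_h$ on the second list.
\end{itemize}
\end{proposition}

\noindent{\sc Proof. }
Fix $\lambda<\lambda_1<\lambda_2<\bar\lambda$ and put $\tau=\pi/(2\lambda_2)$. We work in the strip $|{\rm Re}\,\zeta|\leq\lambda_2$ and write $u={\rm Im}\,\zeta$. The variable $\xi=e^{i\tau\zeta}$ lies in the closed right half-plane, and $|\xi|=e^{-\tau u}$. With $\xi_j=e^{i\tau\zeta_j}$, define,
$$B(\zeta)=\prod_{j=1}^M\frac{\xi-\xi_j}{\xi+\bar\xi_j},\qquad
K(\zeta)=\big(1-B(\zeta)\big)\big(1-\overline{B(\bar\zeta)}\big).$$
Then $1-K$ vanishes on the list. Each factor of $B$ has modulus at most $1$, and differs from $1$ by at most $4/|\xi|$. Therefore,
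\begin{equation}
|K(\zeta)|\leq\min\{4,\,8Me^{-\tau|u|}\}.
\label{eq:K}
\end{equation}
At an interior point $\zeta$ of the strip, each factor of $B$ has modulus at most some $r(\zeta)<1$, uniformly in $\zeta_j\in[-\frac12,\frac12]$. So, by dominated convergence, and uniformly over lists,
\begin{equation}
\|1-K\|\to0,\qquad\mbox{as }M\to\infty,
\label{eq:Kone}
\end{equation}
in the norm of Lemma~\ref{lem:conv}.

We will use the following standard consequence of Fourier inversion and a contour shift. Suppose a function is continuous on the strip, analytic inside it, real on the real axis, and bounded by $ce^{-\tau|u|}$. Then it is the Laplace transform of a smooth real function $k$ with,
\begin{equation}
|k(y)|+|k'(y)|\leq c'e^{-\lambda_2|y|},
\label{eq:kernel}
\end{equation}
where $c'$ depends only on $c$ and $\lambda_2$.

$(i)$ The assumption on $h$ gives $Me^{-\tau T/2}\leq\vartheta:=M^{1-\bar\lambda/\lambda_2}$, and $\vartheta\to0$. Let,
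$$\Pi(\zeta)=\prod_{l\neq0}\big(1-K(\zeta+ilT)\big).$$
At most one of the points $\zeta+ilT$, $l\in\ZZ$, has imaginary part in $(-T/2,T/2)$. By~(\ref{eq:K}), the values of $|K|$ at all the others sum to $O(\vartheta)$. Hence $\Pi$ is uniformly bounded, $\Pi=1+O(\vartheta)$ for $|u|\leq T/2$, and $K=O(\vartheta)$ for $|u|\geq T/2$. It follows that $|K(1-\Pi)|\leq1/2$ on the whole strip, for large $M$. Define,
$$\tilde K=\frac{K\Pi}{1-K(1-\Pi)},\qquad\mbox{so that}\qquad
1-\tilde K=\frac{1-K}{1-K(1-\Pi)}.$$
Then $1-\tilde K$ vanishes on the list, and $\tilde K$ vanishes on its translates by $ilT$, $l\neq0$, in both cases with multiplicities. Moreover, $|1-\tilde K|\leq2|1-K|$, and $|\tilde K|$ is at most a constant times $|K|$.

Let $\tilde k$ be the kernel with transform $\tilde K$, and put $v_h=w*\tilde k$. By Lemma~\ref{lem:conv} and~(\ref{eq:Kone}), $|v_h/w-1|\leq\eta$ for large $M$. By~(\ref{eq:kernel}), $|v_h'|/w$ is bounded by a constant that may depend on $M$ but not on $h$. Since also $\tilde K(\pm\frac12)=1$, the function $v_h$ is $\lambda$-regular, with constants independent of $h$.

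Let $\Omega$ be the Laplace transform of $w$. For $|{\rm Re}\,\zeta|\leq\frac12$, the function $e^{\zeta x}v_h(x)$ and its derivative are integrable. Poisson summation gives,
$$\int e^{\zeta x}\omega_h(dx)=\sum_{l\in\ZZ}\Omega(\zeta+ilT)\tilde K(\zeta+ilT),$$
where the series converges absolutely and uniformly. On the list, the terms with $l\neq0$ vanish and the term $l=0$ agrees with $\Omega$. So $\omega_h$ agrees with $w$. Because $\log v_h$ is Lipschitz, the third moments of $e^{\pm x/2}\omega_h$ are finite by comparison with the corresponding integrals.

$(ii)$ Now let $K$ be the multiplier of the second list, let $k$ be its kernel, and put $w^\sharp=\omega_h*k$. Its transform is that of $\omega_h$ times $K$, so it agrees with $\omega_h$ on the second list. For each $x$,
$$w^\sharp(x)-v_h(x)=(v_h*\nu_x)(x),\qquad
\nu_x:=h\sum_{j}k(x-jh)\,{\bf d}_{x-jh}-{\bf d}_0.$$
By Poisson summation, $\nu_x$ has Laplace transform,
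$$N_x(\zeta)=K(\zeta)-1+\sum_{l\neq0}e^{-ilTx}K(\zeta+ilT).$$
This time $M'e^{-\tau T}=(M')^{1-\bar\lambda/\lambda_2}\to0$, and at most two of the points $\zeta+ilT$ have imaginary part in $(-T,T)$. By~(\ref{eq:K}), the sum $\sum_{l\neq0}|K(\zeta+ilT)|$ is uniformly bounded, and it tends to zero for each fixed $\zeta$. With~(\ref{eq:Kone}), this gives $\sup_x\|N_x\|\to0$.

The regularity constants of $v_h$ do not depend on $h$, so Lemma~\ref{lem:conv} yields $|w^\sharp/v_h-1|\leq\eta$ for large $M'$. Finally,~(\ref{eq:kernel}) shows that $|(w^\sharp)'|/v_h$ is bounded, so $w^\sharp$ is $\lambda$-regular.
\qed

\begin{theorem}[Converse]
\label{thm:lower}
For any $\lambda$-regular pair and any $0<\delta<D(Q\|P)$,
$$\liminf_{m\to\infty}\,(\log m)^2\,\underline\Gamma_m\geq\frac{\pi^4\alpha}{32\lambda^2}.$$
This remains true if, for each $m$, the pairs in $\clM_m$ must also have the same value of $Z$ at $m$ arbitrarily chosen points of $(0,1)$.
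\end{theorem}

\noindent{\sc Proof. }
The constraints form a list of length $M$ between $m+3$ and $2m+3$. For $\bar\lambda>\lambda$ and large $m$, Proposition~\ref{prop:match}$(i)$ and Lemma~\ref{lem:shift} give $\underline\Gamma_m\geq W\big(\pi^2/(2\bar\lambda\log M)\big)$. Apply~(\ref{eq:W}) and let $\bar\lambda\downarrow\lambda$.
\qed

When $\lambda=1/2$, the constants in Theorems~\ref{thm:upper} and~\ref{thm:lower} differ by a factor of four. Neither can be improved.

\begin{theorem}[Sharpness]
\label{thm:sharp}
Let $\alpha\in(0,1)$, and for each pair below take $\delta=D(Q_\alpha\|P)$.
\begin{itemize}
\item[$(i)$] For the pair~{\em(\ref{eq:example})}, both $(\log m)^2\,\underline\Gamma_m$ and $(\log m)^2\,\overline\Gamma_m$ converge to $\pi^4\alpha/8$.
\item[$(ii)$] There is a pair satisfying Cram\'er's condition with $\limsup_m(\log m)^2\,\underline\Gamma_m=\pi^4\alpha/2$.
\end{itemize}
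\end{theorem}

\noindent{\sc Proof. }
$(i)$ The lower bound is Theorem~\ref{thm:lower} with $\lambda=1/2$. For the upper bound, note that the density of $L$ under $Q_\alpha$ is continuous, and is smooth with integrable derivatives on each side of $0$. Its first derivative jumps at $0$. Two integrations by parts and the Riemann-Lebesgue lemma give $u^2|f(u)|\to c>0$.

Let $U$ be as in~(\ref{eq:close}), and put $T=2U/(1+\eta)$. The proof of Theorem~\ref{thm:upper} bounds $|\tilde f|$ away from $1$ on $[u_0,U]$. For $u\in[U,T]$, put $u_\pm=(1\pm\eta)u/2\leq U$ and write $\tilde f(u)=e^{i\phi}|\tilde f(u)|$. Since $u_++u_-=u$,
$$|\tilde f(u_-)|-|\tilde f(u_+)|\leq\big|\tilde f(u_+)-e^{i\phi}\tilde f(-u_-)\big|
\leq\BBE\big|e^{iu\tilde X}-e^{i\phi}\big|\leq\sqrt{2(1-|\tilde f(u)|)}.$$
By~(\ref{eq:close}) and the asymptotics of $|f|$, the left side is at least $c_\eta U^{-2}>0$ for large $m$, uniformly over $\clM_m$ and $u\in[U,T]$. Hence~(\ref{eq:crit}) applies with this $T$. Use~(\ref{eq:W}) and let $\eta\to0$.

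$(ii)$ Let $w_0$ correspond to~(\ref{eq:example}), and let $m_0=4$. Given a $\frac12$-regular $w_k$ and an integer $m_k$, apply Proposition~\ref{prop:match} to $w_k$, with $\eta=2^{-k-2}$ and $\bar\lambda=\frac12+\frac1{k+1}$. Take the first list to be ${\cal L}_m$ for a large $m\geq m_k$, and the second to be ${\cal L}_{m_{k+1}}$ for a large $m_{k+1}>m$. Set $w_{k+1}=w^\sharp$.

Then $w_{k+1}$ agrees with $w_k$ on ${\cal L}_{m_k}$. It also agrees on ${\cal L}_{m_{k+1}}$ with a measure that has support $h_{k+1}\ZZ$, where $h_{k+1}\log m_{k+1}\to2\pi^2$.

The ratios $w_k/w_0$ converge uniformly, and they are bounded above and away from zero. By dominated convergence, the limit $w_\infty$ defines a pair and agrees with $w_k$ on ${\cal L}_{m_k}$ for every $k$. Lemma~\ref{lem:shift} now gives $\underline\Gamma_{m_k}\geq W(h_k)$ for $k\geq1$. So, by~(\ref{eq:W}), the upper limit is at least $\pi^4\alpha/2$. Since $L$ has a density, Cram\'er's condition holds, and Theorem~\ref{thm:upper} gives equality.
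\qed

\bigskip
\centerline{\LARGE\bf Appendix}
\medskip

\noindent{\sc Proof of Lemma~\ref{lem:BS}. }
First measure $x$ in units of $h$, so that $g(x)=\min\{e^{-ax},e^{bx}\}$ with $a=\alpha h$ and $b=\beta h$. For $\theta\in(0,1]$, put $x_j=\theta+j$, $H(x)=\pi^{-2}\sin^2\pi(x-\theta)$, and,
$$F_\theta(x)=H(x)\sum_{j\in\ZZ}\Big[\frac{g(x_j)}{(x-x_j)^2}+\frac{g'_j}{x-x_j}\Big],$$
where $g_j'$ is the left derivative of $g$ at $x_j$.

Let $\chi(t)=te^{\theta t}/(e^t-1)$. Summing geometric series shows that $\sum_jg_j'=\chi(b)-\chi(-a)$. In the same way, for $\theta-1<x<\theta$,
$$\frac1{H(x)}=\sum_j\frac1{(x-x_j)^2}=\int_\RL e^{-xt}\chi(t)\,dt.$$
For such $x$, the terms with $j\geq0$ in the series for $F_\theta$ sum to $\int_0^\infty e^{xt}\chi(-a-t)\,dt$, and those with $j<0$ sum to,
$$\int_0^\infty e^{-xt}\chi(b+t)\,dt=\frac{e^{bx}}{H(x)}-\int_0^\infty e^{xt}\chi(b-t)\,dt.$$
By analytic continuation, for all $x<\theta$,
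\begin{equation}
F_\theta(x)-e^{bx}=H(x)\int_0^\infty e^{xt}\big[\chi(-a-t)-\chi(b-t)\big]\,dt.
\label{eq:rep}
\end{equation}

For the minorant, let $\theta\in(0,1)$ minimise $\sum_jg(\theta+j)$, and put $F_-=F_\theta$. Then $\sum_jg_j'=0$, that is, $\chi(-a)=\chi(b)$. The function $t/\sinh(t/2)$ is log-concave, and hence so is $\chi$. It follows that $\chi(-a-t)\leq\chi(b-t)$ for $t\geq0$. By~(\ref{eq:rep}), $F_-\leq g$ on $(-\infty,0]$.

For the majorant, take $\theta=1$ and put $F_+(x)=F_1(x)-[\chi(b)-\chi(-a)]H(x)/x$. This is the same series, with the slope at the node $0$ changed so that the slopes sum to zero. For $x<0$, by~(\ref{eq:rep}),
$$F_+(x)-g(x)=H(x)\int_0^\infty e^{xt}\Big\{[\chi(b)-\chi(-a)]-[\chi(b-t)-\chi(-a-t)]\Big\}\,dt.$$
This is nonnegative, because $\chi(t)=t/(1-e^{-t})$ is convex.

Both constructions commute with the reflection $x\mapsto-x$, which interchanges $a$ and $b$. So $F_-\leq g\leq F_+$ on all of $\RL$.

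Now return to the original units. The function $F_+$ touches $g$ from above at $0$, so its slope there lies in $[-\alpha,\beta]$. Thus $|g_j'|\leq g(x_j)$ in both constructions. Termwise integration gives the stated representation, with,
$$\varphi_\pm(u)=h\sum_j\Big[\Big(1-\frac{|u|}T\Big)g(x_j)-\frac{i\,{\rm sgn}(u)}T\,g_j'\Big]e^{-iux_j}.$$
Because $\sum_jg_j'=0$, this function is continuous at $0$ and vanishes at $T$ and $-T$. Also $\varphi_\pm(0)=h\sum_jg(x_j)=G_\pm$. The weights $g(x_j)$ are geometric on each side of the origin, so $h\sum_j|x_j|g(x_j)\leq(h+\frac1{\alpha\beta})G_\pm$. Therefore, for $u\neq0$,
$$|\varphi_\pm'(u)|\leq G_\pm\Big[\frac1T+\Big(1+\frac1T\Big)\Big(h+\frac1{\alpha\beta}\Big)\Big]\leq\Lambda G_\pm,$$
as required.
\qed

\noindent{\sc Proof of Proposition~\ref{prop:gap}. }
$(i)$ The assumptions imply that $n\geq2$, $\epsilon\geq8\Lambda/s$ and $s\geq32\Lambda$. By Taylor's theorem, $|f(u)-e^{-\sigma^2u^2/2}|\leq\rho|u|^3/2$. With~(\ref{eq:gap}), this gives,
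$$|f(u)^n-e^{-s^2u^2/2}|\leq\tfrac12n\rho|u|^3e^{-\kappa s^2u^2/2},\qquad|u|\leq T/2.$$
Consequently,
\begin{equation}
I:=\int_{|u|\leq T/2}|f(u)^n-e^{-s^2u^2/2}|\,du+\int_{|u|>T/2}e^{-s^2u^2/2}\,du
\leq\frac{2\rho}{\kappa^2\sigma^2s^2}+\frac4{Ts^2}.
\label{eq:I}
\end{equation}

We have $2\pi\BBE F_\pm(S_n-x)=\int_{-T}^T\varphi_\pm(u)f(u)^ne^{-iux}\,du$. Replace $\varphi_\pm$ by $G_\pm$ on $|u|\leq T/2$, and by zero elsewhere. By Lemma~\ref{lem:BS} and~(\ref{eq:gap}), this changes the integral by at most,
$$4\Lambda G_\pm\int_0^\infty ue^{-\kappa s^2u^2}du=\frac{2\Lambda G_\pm}{\kappa s^2}.$$
The new integral is within $G_\pm I$ of $G_\pm\sqrt{2\pi}\,s^{-1}e^{-x^2/(2s^2)}$. Since $4/T\leq2\Lambda/\kappa$, we obtain,
\begin{equation}
\big|s\sqrt{2\pi}\,\BBE F_\pm(S_n-x)-G_\pm e^{-x^2/(2s^2)}\big|\leq\epsilon\,G_\pm,\qquad x\in\RL.
\label{eq:EF}
\end{equation}
In particular, $Y_n\leq(1+\epsilon)G_+$ everywhere. The upper bound follows from~(\ref{eq:var}) and~(\ref{eq:const}).

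For the lower bound, put $G=(1-2\epsilon)G_-$, $t=-\beta^{-1}\log(\alpha G)$ and $x=t_n+t$. By~(\ref{eq:Gpm}), $0\leq x\leq\beta^{-1}\log(6\beta s)+h$. Using $(\log y)^2\leq y$ for $y\geq1$,
$$\frac{x^2}{2s^2}\leq\frac6{\beta s}+\frac{h^2}{s^2}\leq\frac{7\Lambda}s\leq\epsilon.$$
So~(\ref{eq:EF}) gives $Y_n(t)\geq G$ at the point $t$ that attains $V[G]$. Hence,
$$\Delta_n\geq V[G]=C_-(h)+\beta^{-1}\log(1-2\epsilon)\geq C_-(h)-3\epsilon/\beta.$$

$(ii)$ For $x\in t_n+\theta_n+h\ZZ$, lattice inversion gives $\BBP(S_n=x)=T^{-1}\int_{-T/2}^{T/2}f(u)^ne^{-iux}du$. So, by~(\ref{eq:I}),
$$\big|h^{-1}s\sqrt{2\pi}\,\BBP(S_n=x)-e^{-x^2/(2s^2)}\big|\leq\epsilon\to0.$$
Since $t_n=o(s)$, summing against $g$ shows that $Y_n(t)\to G_h(\theta_\pm-t)$ locally uniformly. The bound $Y_n\leq2G_+$ then confines the supremum in $V[Y_n]$ to a fixed compact set. Thus $\Delta_n\to V[G_h(\theta_\pm-\cdot)]$.

The function $G_h(\theta_+-t)$ is at most $G_+$, with equality at the point $t=\theta_+$ that attains $V[G_+]$. So the limit for $\theta_+$ is $C_+(h)$.

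For $\theta=\theta_-$, the expression,
$$e^{-\alpha t}G_h(\theta-t)-e^{-t}=h\sum_{x\in\theta+h\ZZ}\min\{e^{-\alpha x},e^{-t}e^{\beta x}\}-e^{-t},$$
is concave in $e^{-t}$. By~(\ref{eq:Gh}), for $\theta-h\leq t\leq\theta$ it equals,
$$A_1e^{-\alpha\theta}+(A_2e^{\beta\theta}-1)e^{-t}=A_1A_2^{\alpha/\beta}.$$
This constant is therefore its supremum, and the limit is $C_-(h)$.
\qed

\noindent{\sc Proof of Lemma~\ref{lem:cf}. }
Fix $0<u<T$, and rescale $X$ so that $u=2\pi$. Then $h^*=u/T<1$. Choose $b\in[0,1]$ such that $|f(2\pi)|=\BBE\cos2\pi(X-b)$, and put $a=1-b$. Let $d(x)=y(1-y)$, where $y$ is the fractional part of $x-b$, and define $v\geq0$ by $\BBE\, d(X)^2=\sigma^2v^2$. Since $\sin\pi y\geq\pi y(1-y)$ on $[0,1]$,
$$1-|f(2\pi)|=2\,\BBE\sin^2\pi(X-b)\geq2\pi^2\sigma^2v^2.$$
It therefore suffices to show that $v\geq(1-h^*)/2$.

We claim that, for all $x\in\RL$,
\begin{equation}
\psi(x):=-|x|^3+(1-4ab)x^2+3ab(b-a)x+2a^2b^2\leq(1+2ab)|x|\,d(x)+2d(x)^2.
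\label{eq:psi}
\end{equation}
Both sides are invariant under $(x,a,b)\mapsto(-x,b,a)$, so we may assume $x\geq0$. For $0\leq x\leq b$ we have $d(x)=(x+a)(b-x)$, and expanding shows that,
$$\psi(x)=(1+2ab)\,x(x+a)(b-x)+2a(a+bx)(b-x)^2.$$
Here $a(a+bx)\leq(x+a)^2$, which gives~(\ref{eq:psi}). For $x\geq b$, put $y=x-b\in[0,x]$. Then,
$$\psi(x)=y\big[y(2a^2-x)-(1+2ab)x\big]\leq y\,[2y-xy-x]\leq xy(1-y)\leq x\,d(x),$$
and the claim is proved.

Take expectations in~(\ref{eq:psi}) and apply the Cauchy-Schwarz inequality:
$$\sigma^2-2\sigma^4-\rho+2(ab-\sigma^2)^2\leq(1+2ab)\sigma^2v+2\sigma^2v^2.$$
By~(\ref{eq:hstar}), $\sigma^2-2\sigma^4-\rho=\sigma^2(1-h^*)(1+2\sigma^2/h^*)$. Also, $2(ab-\sigma^2)\sigma^2v\leq2(ab-\sigma^2)^2+\sigma^4v^2/2$. Together these give,
$$(1-h^*)(1+2\sigma^2)\leq(1+2\sigma^2)v+(2+\sigma^2/2)v^2.$$
Hence $1-h^*\leq v+2v^2$, which forces $v\geq(1-h^*)/2$. The last assertion of the lemma follows from $u(1-u/T)\geq\frac12\min(u,T-u)$.
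\qed

\noindent{\sc Proof of Lemma~\ref{lem:conv}. }
Let $a=\lambda_1+1$, and let $e_a(y)=e^{-ay}$ for $y>0$ and $e_a(y)=0$ otherwise. Then $w=(w'+aw)*e_a$, so $w*\nu=(w'+aw)*J$, where $J=e_a*\nu$. The Laplace transform of $J$ is $N(\zeta)/(a-\zeta)$. Plancherel's theorem on the lines ${\rm Re}\,\zeta=\pm\lambda_1$ gives,
$$\int J(y)^2e^{2\lambda_1|y|}\,dy\leq\|N\|^2.$$
With $\lambda'=(\lambda+\lambda_1)/2$, regularity gives $|(w'+aw)(x-y)|\leq c\,e^{\lambda'|y|}w(x)$ for almost every $y$. By the Cauchy-Schwarz inequality,
$$|(w*\nu)(x)|\leq c\,w(x)\int e^{\lambda'|y|}|J(y)|\,dy\leq c\,(\lambda_1-\lambda')^{-1/2}\,\|N\|\,w(x),$$
as claimed.
\qed

\end{document}
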